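# Sequential Hypothesis Testing under an Unknown Deadline Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The normative theory of decision-making under a stochastic deadline assumes that the observer knows the deadline distribution. We determine, up to logarithmic factors, the worst-case cost of dropping this assumption. Our setting has two simple hypotheses, Gaussian evidence, a positive cost of time, a positive minimum viewing time, and a deadline penalty at least as large as the cost of an error. The deadline distribution is arbitrary. We show that acting on a wrong distribution costs at most of the order of the *square* of its Hellinger distance from the true one, times a polylogarithmic factor. Consequently, $N$ observed deadlines suffice for excess loss $\tilde O(1/N)$, where uniform convergence gives only $O(N^{-1/2})$. In discrete time, if deadlines are seen only when they are missed, the minimax total regret over $N$ trials is $\tilde\Theta(N^{1/3})$. The upper bounds are uniform in the time step. The matching lower bounds hold for all sufficiently small time steps, even when only one parameter is unknown. The proofs rest on a stability inequality for near-optimal stopping times that requires no regularity of the optimal threshold.

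## 1 Introduction

Without a deadline, the best way to decide between two simple hypotheses is to accumulate evidence to a constant threshold [1]. Frazier and Yu [2] showed that a stochastic deadline with increasing hazard rate makes the optimal threshold fall over time, which gave a normative basis to collapsing-threshold models of choice. Related theory covers fixed horizons [3], reward-rate maximization [4], and deadlines that depend on the hypothesis [5, 6]. In all of this work the deadline distribution is given. A real observer has to estimate it, together with the effect of its own timing noise, from a limited number of trials. Experiments have asked whether people adapt their thresholds to deadlines and to timing uncertainty [7, 8]. A prior question is how well *any* observer could do so.

There are reasons to expect learning to be slow. Both the distribution and the threshold are infinite-dimensional. If the distribution has several modes or atoms, the optimal threshold need not be monotone or continuous, and an empirical distribution consists entirely of atoms. Even choosing a single fixed response time from $N$ observed deadlines can incur excess loss of order $N^{-1/2}$ (Sec. 4).

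In this work, we show that the sequential problem is much easier. We assume Gaussian evidence, a positive cost of time, a positive minimum viewing time, and a deadline penalty no smaller than the error penalty. For every deadline distribution, the cost of misjudging it is quadratic in the size of the misjudgment, up to logarithmic factors (Theorem 1). The policy that is optimal for the empirical distribution of $N$ deadlines has expected excess loss $O(N^{-1}\log^7N)$ (Theorem 2). An observer in discrete time who sees only the deadlines it misses can achieve total regret $O(N^{1/3}\log^7N)$ (Theorem 3). For small time steps, neither power of $N$ can be improved (Theorem 4).

Rates faster than $N^{-1/2}$ are known in other data-driven stopping problems under *margin conditions*, an idea that comes from classification [9]. Belomestny [10] assumes such a condition at each of finitely many stopping dates, together with an entropy bound on the stopping regions. Christensen, Dexheimer and Strauch [11] assume one in learning a constant threshold for an unknown diffusion. We instead *prove* an inequality that plays this role, uniformly over all deadline distributions and all time steps (Lemma 4). To our knowledge, no rate better than $N^{-1/2}$ was previously available for an unknown deadline distribution.

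Sec. 2 gives the model and the main theorem. Sec. 3 applies it to learning.

## 2 Decision-making under a Misjudged Deadline

We use the model of [2] with Gaussian inputs. Given $\theta\in\{0,1\}$, the inputs are i.i.d. normal with known means and a common known variance. Let $h\in(0,1]$ be the squared difference of the means divided by the variance, and measure time so that each input takes time $h$. The log posterior odds in favor of $\theta=1$ are then
$$X_t=X_0+(\theta-\tfrac12)t+W_t,$$
where $W$ is a standard Brownian motion. We regard $X$ as defined for all $t\ge0$. Between inputs it is a Brownian bridge under either hypothesis, so looking at it there is only a form of randomization. We write $\mathbb P_0,\mathbb P_1$ for the laws given $\theta$, and $\mathbb P$ for their mixture under the prior.

Responses are accepted at the times $\mathbb T=\{t_0,t_0+h,\dots\}$, where the minimum viewing time $t_0>0$ is a multiple of $h$. A *policy* is a possibly randomized stopping time $\sigma$ with values in $\mathbb T$. It reports the more probable hypothesis, and so errs with conditional probability $e(X_\sigma)$, where $e(x)=1/(1+e^{|x|})$.

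The deadline $D\in(0,\infty]$ is independent of everything else. It has law $F$ and survival function $S(t)=\mathbb P\{D>t\}$. An error costs 1, and time costs $c>0$ per unit until $\sigma\wedge D$. If $D\le\sigma$, the trial ends without a response at cost $d\ge1$. The expected loss is
$$L_F(\sigma)=\mathbb E\,\varphi_F(\sigma),\qquad \varphi_F(t)=S(t)e(X_t)+C(t),\qquad C(t)=d\,(1-S(t))+c\int_0^tS(v)\,dv. \tag{1}$$
The *excess loss* is $R_F(\sigma)=L_F(\sigma)-\inf L_F$.

We measure the difference between two deadline laws up to time $t$ by
$$\Delta_t(F,G)=\sup_I\big|\sqrt{F(I)}-\sqrt{G(I)}\big|, \tag{2}$$
where $I$ ranges over the intervals $(s,v]$ and $(v,\infty]$ with $v\le t$. Put $\Delta=\sup_t\Delta_t$. By the triangle inequality in $L^2(I)$, $\Delta$ is at most the Hellinger distance $(\int(\sqrt{dF}-\sqrt{dG})^2)^{1/2}$. Unlike that distance, it is small between a continuous law and its empirical version.

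In the continuous-time problem without a deadline, there is a finite $\beta=\beta(c)$ such that stopping at once is optimal when $|X|\ge\beta$ [12]. Let $\bar\sigma$ be the first $t\in\mathbb T$ with $|X_t|\ge\beta$, and call a policy *capped* if $\sigma\le\bar\sigma$. We will see that every deadline law has a capped optimal policy.

Throughout, $K$ and the constants implied by $\lesssim$ depend only on $c$, $d$ and $t_0$, unless stated otherwise. In particular, they never depend on $F$ or $h$. The Bhattacharyya bound $\mathbb E\,e(X_t)\le e^{-t/8}$ and Markov's inequality give
$$\mathbb P\{\bar\sigma>t\}\lesssim e^{-t/8}. \tag{3}$$
Hence $R_F(\sigma)\lesssim1$ for every capped policy.

### 2.1 Dynamic Programming

Our aim is to show that a nearly optimal policy responds at nearly the optimal time, when time is measured by the cost $C$. Missing the threshold by a distance $y$ costs at least of order $y$ times a certain conditional risk (Lemma 1). That risk controls the cost paid in the near future, at every scale (Lemma 2). Small shifts of an arbitrary threshold seldom change its crossing time by much (Lemma 3). Summing over scales gives the stability inequality (Lemma 4), from which we compare two deadline laws (Lemma 5 and Theorem 1).

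Fix $F$. A *rule from* $s\in\mathbb T$ consists of a stopping time $\rho\ge s$ in $\mathbb T$ and a decision $\delta\in\{0,1\}$. Both are determined by the increments of $X$ after $s$ and by independent randomization. The conditional risks of a rule are
$$\ell_\theta=\mathbb E_\theta\big[S(\rho)\mathbf 1_{\{\delta\ne\theta\}}+C(\rho)-C(s)\big].$$
We consider only rules for which they are finite. They do not depend on the state $x=X_s$. With $p=1/(1+e^{-x})$, the *gain* of the rule over stopping at once is
$$g=S(s)e(x)-p\ell_1-(1-p)\ell_0.$$
For $x\ge0$ this is
$$g=p\,(e^{-x}A-B),\qquad A=S(s)-\ell_0,\quad B=\ell_1. \tag{4}$$
For $x<0$ we exchange the roles of the hypotheses. Thus $B$ is the risk under the currently favored hypothesis.

Let $u(s,x)\ge0$ be the supremum of the gain over all rules. Let $b_s$ be the least $a\ge0$ such that $S(s)-\ell_0\le e^a\ell_1$ for every rule from $s$. By (4) and symmetry, $u(s,x)=0$ exactly when $|x|\ge b_s$. Part (a) below shows that this set is reached in finite time. By standard optimal stopping theory [12], it is then optimal from every state to stop on first reaching it. We write
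$$\tau(y)=\min\{t\in\mathbb T:|X_t|\ge b_t+y\},\qquad \tau=\tau_F=\tau(0).$$

**Lemma 1.** *Let $s\in\mathbb T$ and $0\le y\le1$.*

*(a) $b_s\le\beta$.*

*(b) If $|x|\ge b_s+y$, then every rule from $s$ has $-g\ge yB/4$ at $x$.*

*(c) If $x\ge0$ and a rule is optimal at $x+y$, then $u(s,x)\ge y\ell_1/2$.*

*(d) A rule that is optimal at $x\ne0$ has $B=\min(\ell_0,\ell_1)$.*

*Proof.* (a) If $S(s)=0$, then $b_s=0$. Otherwise, since $d\ge e(\cdot)$,
$$p\ell_1+(1-p)\ell_0\ge S(s)\,\mathbb E\big[e(X_{\rho\wedge D})+c(\rho\wedge D-s)\mid D>s,\ X_s=x\big].$$
The time $\rho\wedge D$ is a randomized stopping time for the problem without a deadline. So the right side is at least $S(s)e(x)$ when $|x|\ge\beta$.

(b) Take $x\ge0$. Since $A\le e^{b_s}B$, (4) gives $-g\ge p(1-e^{-y})B\ge yB/4$.

(c) Optimality at $x+y$ gives $e^{-x-y}A\ge B$. Used at $x$, the same rule therefore gains at least $p(e^y-1)B\ge y\ell_1/2$.

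(d) Reflecting the increments and reversing the decision exchanges $\ell_0$ and $\ell_1$. This would improve the rule if the favored hypothesis had the larger risk. $\square$

The risk $B$ bounds the whole future cost under the favored hypothesis. The next lemma gains a factor $w$ for the cost paid up to a time when the threshold is at most $2w$ above the present evidence. Define
$$\mu(r,w)=\mathbb P\Big\{\sup_{v\le r}|W_v-v/2|>w\Big\},\qquad g^-=\max(-g,0).$$

**Lemma 2.** *Let $s\le t$ lie in $\mathbb T$, let $0<w\le1$, and suppose that $b_t\le|x|+2w$. For every rule from $s$, with the expectation taken under the hypothesis favored at $x$,*
$$\mathbb E_\theta[C(\rho\wedge t)-C(s)]\le2g^-+20wB+\mu(t-s,w).$$

*Proof.* Take $x\ge0$ and put $v=\rho\wedge t$. Given the past at $v$, the remainder of the rule is a rule from $v$. Write $\ell_\theta(v)$ for its risks, and set $A_v=S(v)-\ell_0(v)$ and $B_v=\ell_1(v)$. Since $d\ge1$, we have $C(v)-C(s)\ge S(s)-S(v)$. Therefore
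$$B=\mathbb E_1[C(v)-C(s)]+\mathbb E_1B_v,\qquad A\le\mathbb E_0A_v.$$

We always have $A_v\le1$ and $A_v\le e^{b_t}B_v$. When $v=t$, the second inequality is the definition of $b_t$. When $v=\rho<t$, it holds because $A_v=B_v=S(v)\mathbf 1_{\{\delta=0\}}$.

The likelihood ratio of the increments up to $v$ is $d\mathbb P_0/d\mathbb P_1=e^{x-X_v}$. Splitting according to whether $X_v\ge x-w$, we obtain
$$e^{-x}A\le\mathbb E_1\big[e^{-X_v}A_v;\,X_v\ge x-w\big]+\mu(t-s,w)\le e^{3w}\,\mathbb E_1B_v+\mu(t-s,w).$$
Hence
$$g/p\le(e^{3w}-1)B-\mathbb E_1[C(v)-C(s)]+\mu(t-s,w).$$
Finally, $p\ge\frac12$ and $e^{3w}-1\le20w$. $\square$

### 2.2 Stability of Response Times

The following lemma uses no property of the threshold $b$. It is a version, localized in time, of the anti-concentration of Gaussian maxima (see, e.g., [13]).

**Lemma 3.** *For $y>0$, $0<r\le t_0\le T$, $a\ge1$ and $t\in\mathbb T$,*
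$$\mathbb P\{\tau(-y)\le T,\ \tau(y)>\tau(-y)+r\}\le\frac{16ay}{\sqrt r}+2\Big(\frac Tr+1\Big)e^{-a^2/2},$$
$$\mathbb P\{\tau(-y)\le t<\tau(y)\}\le\frac{2y}{\sqrt{t_0}}.$$

*Proof.* We may condition on $\theta$. The hazard rate of a standard normal variable $Z$ is at most $a+1\le2a$ on $(-\infty,a]$. Thus, for all $z$ and all $\gamma>0$,
$$\mathbb P\{z\le Z<z+\gamma\}\le2a\gamma\,\mathbb P\{Z\ge z\}+e^{-a^2/2}.$$

For $i\ge0$, let $s_i=t_0+(i-1)r\ge0$ and $I_i=[s_i+r,s_i+2r)\cap\mathbb T$. For nonempty $I_i$, put $M_i^\pm=\max_{t\in I_i}(\pm X_t-b_t)$. If $\tau(-y)\in I_i$ and $\tau(y)>\tau(-y)+r$, then at least one of $M_i^\pm$ lies in $[-y,y)$.

Each $M_i^\pm$ is the sum of $\pm(W_{s_i+r}-W_{s_i})$ and a remainder. This Gaussian increment is independent of the remainder and the past at $s_i$ jointly. The preceding inequality therefore gives
$$\mathbb P\{\tau(-y)\ge s_i,\ M_i^\pm\in[-y,y)\}\le\frac{4ay}{\sqrt r}\,\mathbb P\{\tau(-y)\ge s_i,\ M_i^\pm\ge-y\}+e^{-a^2/2}.$$
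The event on the right implies $s_i\le\tau(-y)<s_i+2r$, which can hold for at most two values of $i$. Summing over both signs and the at most $T/r+1$ relevant windows proves the first bound.

The event in the second bound requires one of the two maxima $\max_{v\in\mathbb T,\,v\le t}(\pm X_v-b_v)$ to lie in $[-y,y)$. Each is $\pm W_{t_0}$ plus an independent variable, so its density is at most $(2\pi t_0)^{-1/2}$. $\square$

We now fix the scales. Given $\varepsilon\in(0,\frac13]$, put
$$\lambda=\log(1/\varepsilon),\quad n=\lceil\log_2(1/\varepsilon)\rceil,\quad T=K_0\lambda,\quad w_k=2^{-k},\quad r_k=\frac{w_k^2}{K_0\lambda}\qquad(0\le k\le n).$$
Let $\Omega$ be the event that $\bar\sigma\le T$ and that, for every $k\le n$,
$$|X_t-X_s|\le w_k\quad\text{whenever } s\le T \text{ and } 0\le t-s\le r_k.$$
Choose the constant $K_0$ so large that $r_0\le\min(t_0,1)$, $T\ge t_0$, $\mu(r_k,w_k)\le\varepsilon$ and $\mathbb P(\Omega^c)\lesssim\varepsilon^2$. This is possible by (3), the reflection principle, and a union bound over $O(T/r_k)$ intervals of length $2r_k$ at each scale.

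**Lemma 4.** *For every $F$, every capped policy $\sigma$ and every $\varepsilon\in(0,\frac13]$,*
$$\mathbb E\,|C(\sigma)-C(\tau)|^{1/2}\lesssim\lambda^{5/2}\,(R_F(\sigma)+\varepsilon)^{1/2}.$$

*Proof.* Write $R=R_F(\sigma)$. For $\eta\in(0,1]$, put $y_k=\eta w_k$ and $\tau_k^\pm=\tau(\pm y_k)$, so that
$$\tau_0^-\le\dots\le\tau_n^-\le\tau\le\tau_n^+\le\dots\le\tau_0^+.$$
Let $\Omega_\eta$ be the part of $\Omega$ on which $\tau_k^+\le\tau_k^-+r_k$ for all $k\le n$. Lemma 3 with $a=3\sqrt\lambda$, summed over $k$, gives
$$\mathbb P(\Omega_\eta^c)\lesssim\eta\lambda^2+\varepsilon. \tag{5}$$
The main step is to prove that
$$\mathbb E\big[|C(\sigma)-C(\tau)|;\,\Omega_\eta\big]\lesssim\lambda(R+\varepsilon)/\eta. \tag{6}$$

*Preliminaries.* Let $s$ be a stopping time with $|X_s|\ge b_s$. On $\{s<\sigma\}$, let $g_s\le0$ be the gain of the remainder of $\sigma$. Then $L_F(\sigma)-L_F(\sigma\wedge s)=\mathbb E[g_s^-;\,s<\sigma]$. In particular, $R_F(\sigma\wedge\tau)\le R$. It follows that
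$$\mathbb E[g_s^-;\,s<\sigma]\le R,\qquad \mathbb E[u(\sigma,X_\sigma);\,\sigma<\tau]=R_F(\sigma\wedge\tau)\le R. \tag{7}$$

Every rule used below continues only while $|X_t|\le\beta+1$. The cost it pays between two stopping times is a sum of terms $C(t+h)-C(t)$, each paid on an event known at time $t$. On that event, the likelihood ratio of the increments since the start of the rule lies within $e^{\pm(2\beta+2)}$. So the expectations of this cost under $\mathbb P_0$, $\mathbb P_1$ and their mixtures agree up to a constant factor. We use this fact without further comment.

Let $t_k(s,x)$ be the last $t\in\mathbb T\cap[s,s+r_k]$ with $b_t\le|x|+2w_k$, or $s$ if there is none. Under any of these measures, Lemma 2 gives
$$\mathbb E\big[C(\rho\wedge t_k(s,x))-C(s)\big]\lesssim g^-+w_kB+\varepsilon. \tag{8}$$

By telescoping,
$$|C(\sigma)-C(\tau)|\le C(\tau_n^+)-C(\tau_n^-)+\sum_{k=0}^n(Y_k^++Y_k^-),$$
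where
$$Y_0^+=C(\sigma)-C(\sigma\wedge\tau_0^+),\qquad Y_k^+=C(\sigma\wedge\tau_{k-1}^+)-C(\sigma\wedge\tau_k^+),$$
$$Y_0^-=C(\sigma\vee\tau_0^-)-C(\sigma),\qquad Y_k^-=C(\sigma\vee\tau_k^-)-C(\sigma\vee\tau_{k-1}^-).$$
On $\Omega_\eta$ we have $\tau_n^+\le T+1$. By the second part of Lemma 3, the first difference therefore contributes at most $C(T+2)\cdot2y_n/\sqrt{t_0}\lesssim\lambda\varepsilon$ to (6). It remains to show that $\mathbb E[Y_k^\pm;\Omega_\eta]\lesssim R/\eta+\varepsilon$ for each $k$.

*Late responses.* The variable $Y_k^+$ vanishes unless $s=\tau_k^+<\sigma$. Condition on the past at $s$. By Lemma 1(b), the remainder of $\sigma$ has $B\le4g_s^-/y_k$. For $k=0$, the conditional expectation of $Y_0^+$ is thus $\lesssim B\lesssim g_s^-/\eta$.

For $k\ge1$, on $\Omega_\eta$ we have $s\le\tau_{k-1}^+\le s+r_{k-1}$ and
$$b_{\tau_{k-1}^+}\le|X_{\tau_{k-1}^+}|\le|X_s|+w_{k-1}.$$
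Hence $\tau_{k-1}^+\le t_{k-1}(s,X_s)$. By (8), the conditional expectation of $Y_k^+\mathbf 1_{\Omega_\eta}$ is
$$\lesssim g_s^-+w_{k-1}B+\varepsilon\lesssim g_s^-/\eta+\varepsilon.$$
The first part of (7) gives the required bound for every $k$.

*Early responses.* The variable $Y_k^-$ vanishes unless $\sigma<\tau_k^-$. Condition on the past at $\sigma$, and suppose by symmetry that $X_\sigma\ge0$. Consider the rule from $\sigma$ that is optimal at $X_\sigma+y_k$. It stops at the first $\rho\ge\sigma$ with $|X_\rho+y_k|\ge b_\rho$, so $\rho\ge\tau_k^-$. By Lemma 1(c),
$$\ell_1\le2u(\sigma,X_\sigma)/y_k.$$
For $k=0$, the conditional expectation of $Y_0^-$ is thus $\lesssim\ell_1\lesssim u(\sigma,X_\sigma)/\eta$.

For $k\ge1$, put $s=\sigma\vee\tau_{k-1}^-\le\tau_k^-$ and $x'=X_s+y_k$. On $\Omega_\eta$ we have $\tau_k^-\le\tau_{k-1}^+\le s+r_{k-1}$ and
$$b_{\tau_k^-}\le|X_{\tau_k^-}|+y_k\le|x'|+w_{k-1}+2y_k\le|x'|+2w_{k-1}.$$
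Hence
$$Y_k^-\mathbf 1_{\Omega_\eta}\le C(\rho\wedge t_{k-1}(s,x'))-C(s).$$
The remainder of the rule at $s$ is optimal at $x'$, and $x'\neq0$ almost surely. At $x'$ it therefore has $g^-=0$ and, by Lemma 1(d), $B\le\ell_1(s)$. Moreover $\mathbb E_1\ell_1(s)\le\ell_1$, since $C$ is nondecreasing. Apply (8) at $(s,x')$ and average under $\mathbb P_1$. The conditional expectation of $Y_k^-\mathbf 1_{\Omega_\eta}$ given the past at $\sigma$ is then
$$\lesssim w_{k-1}\ell_1+\varepsilon\lesssim u(\sigma,X_\sigma)/\eta+\varepsilon.$$
The second part of (7) completes the proof of (6).

*Conclusion.* Put $Y=|C(\sigma)-C(\tau)|$ and $R'=R+\varepsilon$. For $z\ge R'$, take $\eta=(R'/(\lambda z))^{1/2}$ in (5) and (6). Markov's inequality gives
$$\mathbb P\{Y>z\}\lesssim(\lambda^3R'/z)^{1/2}+\varepsilon.$$
We have $Y\le d+c\bar\sigma$, and $\mathbb E[\sqrt Y;\,\bar\sigma>T]\lesssim\varepsilon$ by Cauchy–Schwarz. Integrating the tail bound against $dz/(2\sqrt z)$ over $R'\le z\le d+cT$ yields $\mathbb E\sqrt Y\lesssim\lambda^{5/2}\sqrt{R'}$. $\square$

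The square root in Lemma 4 matches the square root in (2): the error in the probability of an interval scales with the square root of that probability. The next lemma combines the two.

**Lemma 5.** *Let $F,G$ be deadline laws and $\sigma,\sigma'$ capped policies, and put $\nu=\sigma\vee\sigma'$. For $\varepsilon\in(0,\frac13]$ and $\omega\ge\varepsilon$,*
$$\big|(L_F-L_G)(\sigma)-(L_F-L_G)(\sigma')\big|\le\tfrac12\big(R_F(\sigma)+R_F(\sigma')\big)+K\lambda^6\omega+K\lambda\,\mathbb E\big[\Delta_\nu;\,\Delta_\nu^2>\omega\big].$$

*Proof.* Put $\psi=\varphi_F-\varphi_G$. We bound $\mathbb E|\psi(\sigma)-\psi(\sigma')|$. Every interval in (2) satisfies
$$|F(I)-G(I)|\le\min\big(2\Delta_t,\ 2\Delta_t\sqrt{F(I)}+\Delta_t^2\big). \tag{9}$$
The first bound gives $|\psi(s)|\lesssim(1+t)\Delta_t$ for $s\le t$. Thus $\Omega^c$ contributes $\lesssim\varepsilon$, by (3) and Cauchy–Schwarz. The event $\Omega\cap\{\Delta_\nu^2>\omega\}$ contributes at most the last term in the statement.

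On the remaining event, write $s=\sigma\wedge\sigma'$, $t=\nu\le T$ and $Y=C(t)-C(s)$. By (1),
$$\varphi_F(t)-\varphi_F(s)=(d-e(X_s))\,F(s,t]+S(t)\big(e(X_t)-e(X_s)\big)+c\int_s^tS,$$
and the same identity holds for $G$. We have
$$F(s,t]\le Y,\qquad S(t)(t-s)\le Y/c,\qquad \int_s^t\sqrt S\le(TY/c)^{1/2}.$$
The definition of $\Omega$ also gives $|e(X_t)-e(X_s)|\lesssim\sqrt{\lambda(t-s)}+\varepsilon$. Applying the second bound in (9) to each of the three terms, we get
$$|\psi(t)-\psi(s)|\lesssim\sqrt{\lambda\omega(Y+\varepsilon)}+\lambda\omega.$$
By Lemma 4, applied to both $\sigma$ and $\sigma'$, the right side has expectation
$$\lesssim\lambda^3\sqrt{\omega\,(R_F(\sigma)+R_F(\sigma')+\varepsilon)}+\lambda\omega.$$
The inequality of arithmetic and geometric means finishes the proof. $\square$

The main theorem now follows.

**Theorem 1.** *Assume Gaussian inputs, $c>0$, $d\ge1$ and $t_0>0$. There is a constant $K=K(c,d,t_0)$ with the following property. For any two deadline laws with $\Delta(F,G)^2\le\varepsilon\le\frac13$, and any capped policy $\sigma$,*
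$$R_F(\sigma)\le2R_G(\sigma)+K\varepsilon\log^6(1/\varepsilon).$$
*In particular, $R_F(\tau_G)\le K\varepsilon\log^6(1/\varepsilon)$. The condition on $\Delta$ holds whenever the squared Hellinger distance between $F$ and $G$ is at most $\varepsilon$.*

*Proof.* Apply Lemma 5 with $\sigma'=\tau_F$ and $\omega=\varepsilon$. Its last term vanishes, so
$$R_F(\sigma)\le L_G(\sigma)-L_G(\tau_F)+\tfrac12R_F(\sigma)+K\lambda^6\varepsilon.$$
Since $L_G(\sigma)-L_G(\tau_F)\le R_G(\sigma)$, the claim follows on rearranging. $\square$

Because $K$ does not depend on $h$, Theorem 1 also holds in the drift-diffusion model, where $\mathbb T=[t_0,\infty)$. To see this, round a policy up to the grid of step $h=2^{-j}t_0$. A capped policy remains capped. Since $\varphi_F$ is right-continuous, dominated convergence shows that the loss of the rounded policy converges to that of the original. The optimal losses then converge as well, and the inequality passes to the limit.

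## 3 Learning the Deadline Distribution

We keep the assumptions of Theorem 1, and let $N\ge3$. We use the relative deviation inequalities of Vapnik and Chervonenkis [14, Theorem 5.1] in the following form. Let $P_m$ be the empirical law of $m$ independent draws from $P$, and let $\mathcal A$ be a class of events with shatter coefficients $\mathsf S(\cdot)$. Then
$$\mathbb P\Big\{\sup_{E\in\mathcal A}\big|\sqrt{P(E)}-\sqrt{P_m(E)}\big|>z\Big\}\le8\,\mathsf S(2m)\,e^{-mz^2/4}.$$
For intervals, and for rectangles in the plane, $\mathsf S(2m)\le(2m+1)^4$. So there is an absolute constant $K_1\ge1$ such that, for each $m\le N$, with probability at least $1-N^{-2}$,
$$\sup_{E\in\mathcal A}\big|\sqrt{P(E)}-\sqrt{P_m(E)}\big|^2\le\frac{K_1\log N}{m}. \tag{10}$$

Suppose first that the observer has seen $N$ deadlines. It can run backward dynamic programming on their empirical distribution, without any smoothing.

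**Theorem 2.** *Let $F_N$ be the empirical law of $N$ independent draws from an arbitrary deadline law $F$. Then*
$$R_F(\tau_{F_N})\le K\,\frac{\log^7N}{N},$$
*both with probability at least $1-N^{-2}$ and in expectation.*

*Proof.* By (10), $\Delta(F,F_N)^2\le\varepsilon=K_1N^{-1}\log N$ with the stated probability. If $\varepsilon\le\frac13$, apply Theorem 1. If $\varepsilon>\frac13$, and also on the exceptional event, use $R_F\lesssim1$. $\square$

If the deadline is revealed after every trial, refitting each time therefore gives total expected excess loss $O(\log^8N)$ over $N$ trials.

Often, however, an observer who responds in time never learns when the deadline would have come. We call this *censored feedback*. Before each of $N$ independent trials, a learner chooses a policy $\sigma_i$ using its past observations. It sees the inputs until the trial ends, and it sees the deadline only if $D\le\sigma_i$. Its *regret* is $\mathbb E\sum_{i=1}^NR_F(\sigma_i)$.

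The learner below eliminates candidate policies and randomizes over the survivors, a general strategy taken from bandit theory [15].

**Theorem 3.** *Suppose that deadlines take values in $\{h,2h,\dots,\infty\}$. Under censored feedback, for each $N$ there is a learner whose regret is at most $KN^{1/3}\log^7N$ for every such deadline law.*

*Proof.* Put $\varepsilon=1/N$, $\lambda=\log N$ and $n=\lceil\log_2N\rceil$. Divide the trials into blocks of lengths $N_j=2^j$, $j\ge1$, truncating the last. The learner maintains decreasing sets $\mathcal G_j$ of deadline laws, beginning with all of them. If $\mathcal G_j$ is empty, it responds at $t_0$.

*Choice of policy.* In block $j$, define
$$U(t)=\sup_{G\in\mathcal G_j}\mathbb P\{\tau_G\ge t\}.$$
For $1\le i\le n$, let $v_i$ be the last time in $\mathbb T$ at which $U>2^{-i}$. It exists by (3). Choose $G_i\in\mathcal G_j$ with $\mathbb P\{\tau_{G_i}\ge v_i\}>2^{-i}$. On each trial of the block, use one of the policies $\tau_{G_i}$, chosen uniformly at random.

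Call this mixture $\sigma$. The function $H(t)=\mathbb P\{\sigma\ge t\}$ is known to the learner. If $U(t)>\varepsilon$, take the least $i\ge1$ with $U(t)>2^{-i}$. Then $U(t)\le2^{1-i}$ and $H(t)\ge2^{-i}/n$. Hence
$$U(t)\le2nH(t)+\varepsilon\qquad(t\in\mathbb T). \tag{11}$$

*Elimination.* When the deadline interrupts a trial, the learner simulates the remaining inputs from its posterior and finds when it would have responded. It thus has a value of $\sigma$ on every trial, with the correct law and independent of $D$.

For $I=(s,v]$ or $I=(v,\infty]$, the event $\{D\in I,\ \sigma\ge v\}$ is now observable. It has probability $F(I)H(v)$. The learner keeps $G\in\mathcal G_j$ in $\mathcal G_{j+1}$ if, for all these events, $\sqrt{G(I)H(v)}$ is within $(K_1\lambda/N_j)^{1/2}$ of the square root of the frequency in block $j$. The data used take countably many values, so no question of measurability arises.

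By (10), $F$ is never eliminated, except with probability at most $1/N$. The exceptional event contributes $O(1)$ to the regret, and we work on its complement.

*Loss of the survivors.* Put $\gamma=4K_1\lambda/N_j\ge\varepsilon$, and suppose that $\gamma\le1$. Since $H$ is nonincreasing, every $G\in\mathcal G_{j+1}$ satisfies
$$\Delta_t(F,G)^2\le\min\big(1,\gamma/H(t)\big).$$
Let $\nu=\tau_G\vee\tau_F$. Both laws lie in $\mathcal G_j$. Applying (11) at the first time when $H\le z$ gives
$$\mathbb P\{H(\nu)\le z\}\le4nz+2\varepsilon\lesssim\lambda z\qquad(z\ge\gamma).$$

Take $\omega=\gamma^{2/3}$. Then $\Delta_\nu^2>\omega$ implies $H(\nu)<\gamma^{1/3}$. Summing over dyadic ranges of $H(\nu)$ between $\gamma$ and $\gamma^{1/3}$, we find
$$\mathbb E\big[\Delta_\nu;\,\Delta_\nu^2>\omega\big]\lesssim\lambda\gamma+\lambda\gamma^{1/2}\gamma^{1/6}\lesssim\lambda\gamma^{2/3}.$$
Since $L_G(\tau_G)\le L_G(\tau_F)$, Lemma 5 now gives
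$$R_F(\tau_G)\lesssim\lambda^6\gamma^{2/3}\lesssim\lambda^7N_j^{-2/3}.$$
This bound is trivial if $\gamma>1$. Block $j+1$ therefore contributes $\lesssim\lambda^7N_j^{1/3}$ to the regret. Summing over the blocks proves the theorem. $\square$

We finish by showing that the powers in all three theorems are optimal, using Le Cam's two-point method (see [16]). Let $F_a$ be the law under which $D=t_0+h$ with probability $1-a$, and $D=\infty$ with probability $a$.

**Theorem 4.** *There are $h_0,\kappa>0$, depending only on $c,d,t_0$ and $X_0$, such that the following hold for $h\le h_0$ and $N\ge3$.*

*(a) Every method of choosing a policy from $N$ observed deadlines has expected excess loss at least $\kappa/N$ under some $F_a$.*

*(b) Every learner with censored feedback has regret at least $\kappa N^{1/3}$ under some $F_a$.*

*Proof.* In this proof, constants may also depend on $X_0$. Let $V(x)$ be the least expected loss from time $t_0+h$ onward when there is no deadline, given $X_{t_0}=x$. As a function of $p=1/(1+e^{-x})$, it is an infimum of linear functions. It is therefore concave. It is also symmetric about $p=\frac12$, and $0\le V\le e$. Under $F_a$, the best gain from continuing at $t_0$ is
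$$g_a(x)=e(x)-ch-(1-a)d-aV(x).$$

Choose $h_0\le1$ so small that
$$\kappa_0=\tfrac12-\Phi(-\sqrt{h_0}/2)-2ch_0>0,$$
where $\Phi$ is the standard normal distribution function. Sampling for a fixed time between $h_0$ and $2h_0$ shows that $V(0)+ch\le\frac12-\kappa_0$. Thus $g_a(0)=0$ at
$$a_0=\frac{d+ch-\frac12}{d-V(0)}\in\Big[\frac12,\ 1-\frac{\kappa_0}{d}\Big].$$
The function $g_{a_0}$ is convex in $p$ on each half of $[0,1]$. It vanishes at $p=\frac12$ and is at most $-\kappa_0$ at the endpoints. Hence $g_{a_0}\le-\kappa_0|2p-1|$.

Let $a_1=a_0+\gamma$, where $0<\gamma\le\kappa_0/(2d)$. Since $V(x)\le V(0)$ and $e(x)\ge\frac12-|x|/4$,
$$\gamma/2-|x|/4\le g_{a_1}(x)\le d\gamma.$$

Every policy satisfies
$$R_{F_a}(\sigma)\ge\mathbb E\max(g_a(X_{t_0}),0)-\mathbb E[g_a(X_{t_0});\,\sigma>t_0].$$
The density of $X_{t_0}$ is bounded above, and it is bounded below on $[-1,1]$. Writing $q=\mathbb P\{\sigma>t_0\}$, we obtain a constant $\kappa_1>0$ such that
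$$R_{F_{a_0}}(\sigma)\ge\kappa_1q^2,\qquad R_{F_{a_1}}(\sigma)\ge\kappa_1\gamma^2-d\gamma q. \tag{12}$$
Also, the Kullback–Leibler divergence $\mathrm{KL}(F_{a_0}\|F_{a_1})$ is at most $K\gamma^2$.

(a) By (12), the two nonnegative excess losses of any policy sum to at least a constant times $\gamma^2$. Take $\gamma$ to be a small constant times $N^{-1/2}$. By Pinsker's inequality, the two laws of the sample are within total variation distance $\frac12$. One of the two expected excess losses is therefore at least a constant times $1/N$.

(b) Take $\gamma=\kappa_0N^{-1/3}/(2d)$. Let $q_i$ be the value of $q$ for the policy chosen on trial $i$, and put $Q=\sum_iq_i$. Let $\bar Q$ be the mean of $Q$ under $F_{a_0}$, and fix a small constant $\zeta>0$.

If $\bar Q\ge\zeta N\gamma$, then (12) and Jensen's inequality show that the regret under $F_{a_0}$ is at least $\kappa_1\bar Q^2/N\ge\kappa_1\zeta^2N\gamma^2$.

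Suppose instead that $\bar Q<\zeta N\gamma$. A trial carries information about $a$ only if the learner continues past $t_0$. By the chain rule, the divergence between the two laws of the learner's whole record is at most $K\gamma^2\bar Q\le K\zeta$. For small enough $\zeta$, Markov's and Pinsker's inequalities then show that $Q\le\kappa_1N\gamma/(2d)$ with probability at least $\frac12$ under $F_{a_1}$. By (12), the regret under $F_{a_1}$ is at least $\kappa_1N\gamma^2/4$.

In both cases the regret is at least a constant times $N^{1/3}$. $\square$

The same example shows that the square in Theorem 1 cannot be replaced by a higher power. Responding at $t_0$ is optimal for $F_{a_0}$. It has excess loss at least $\kappa_1\gamma^2$ under $F_{a_1}$, while $\Delta(F_{a_0},F_{a_1})\lesssim\gamma$.

## 4 Discussion

Under the assumptions of Theorem 1, and for small time steps, learning to act under an arbitrary deadline distribution is no harder in the worst case than learning a single probability, apart from logarithmic factors. This holds under both kinds of feedback. The increasing hazard rate that makes thresholds collapse in [2] plays no role.

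The noise in the evidence is what makes this possible. Consider an observer who must fix its response time in advance, and suppose that waiting beyond $t_0$ would be strictly worthwhile without a deadline. For some $a$, responding at $t_0$ and responding at the best later time are exactly tied under $F_a$. A change of order $N^{-1/2}$ in $a$ cannot be reliably detected from $N$ deadlines. Yet it makes the wrong choice worse by order $N^{-1/2}$ on every trial. For a sequential observer, the same change matters only on the few trials whose evidence lies close to the threshold. Lemma 4 shows that this protection survives however irregular the threshold is.

The example also explains why some assumption on the evidence and on $t_0$ is needed. Suppose the belief at $t_0$ has an atom at $\frac12$, and further sampling there would be strictly worthwhile without a deadline. The tie in the proof of Theorem 4 then affects a fixed fraction of trials, and the $N^{-1/2}$ barrier returns. This happens with an even prior when $t_0=0$, and it can happen with Bernoulli inputs. The assumption $d\ge1$ is used in Lemma 2, and we have not treated the range $\frac12\le d<1$ allowed in [2]. We have not optimized the powers of the logarithm, and we do not claim that the learner of Theorem 3 is computationally efficient.

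The results have two implications for experiments. First, reward is an insensitive measure of what a subject knows about the deadline, since a misjudgment of size $\Delta$ costs at most about $\Delta^2$. Second, feedback can matter greatly. Showing the deadline after every trial, including trials answered in time, reduces an ideal observer's worst-case regret from order $N^{1/3}$ to a power of $\log N$. The two-point deadlines $F_a$ give a simple design in which to test whether people benefit from this information.
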